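# Projection methods for bounded convex sets: all possible patterns of norm convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Matoušková, and Reich turned Hundal's counterexample to norm convergence of alternating projections into counterexamples for averaged and string-averaging projections. We determine how far the failure of one projection method is tied to the failure of another on the same sets. Take finitely many nonempty bounded closed convex sets in $\ell_2$, not assumed to intersect. Consider all methods obtained by composing and averaging their projectors and the identity, with at least two sets used. We characterize the collections that can arise as the methods converging in norm from every starting point: they are exactly the $F_{\sigma\delta}$ sets that respect an explicit combinatorial equivalence. For two sets, all methods are equivalent. With three disjoint sets, one can prescribe arbitrarily the periodic orders that give norm convergence and, simultaneously, any $F_{\sigma\delta}$ set as the weights for which averaged projections do so. We also carry Hundal's example over to the Hilbert ball, which settles two questions recorded by Bauschke, Matoušková, and Reich.

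**2020 Mathematics Subject Classification:** 47H09, 47J26, 90C25, 54H05.

**Keywords:** Averaged projections, Hilbert ball, inconsistent feasibility problem, norm convergence, periodic projections, string averaging.

## 1 Introduction

Except in the last section, our setting is the following:

$$X \text{ is a real Hilbert space, } m\ge2,\text{ and } \mathbf C=(C_1,\dots,C_m)\text{ consists of nonempty bounded closed convex sets in }X. \tag{1}$$

The sets need not have a common point. A projection method iterates a map built from the projectors $P_i=P_{C_i}$. The classical choices are *periodic* and *averaged* projections,

$$P_{i_r}\cdots P_{i_2}P_{i_1}\qquad\text{and}\qquad w_1P_1+\dots+w_mP_m. \tag{2}$$

The *string-averaging* methods of Censor, Elfving, and Herman [10] combine the two. All these maps are strongly nonexpansive, and boundedness provides a fixed point, so their orbits converge weakly [8]. We call a map $T$ *norm convergent* if $(T^nx)_{n\in\mathbb N}$ converges in norm for every $x$.

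For two intersecting sets, weak convergence of alternating projections goes back to Bregman [7]. Hundal [15] showed that norm convergence can fail. Matoušková and Reich [20] and Kopecká [18] simplified his construction and treated disjoint sets as well. By reflecting Hundal's cone, Bauschke, Matoušková, and Reich [5] obtained counterexamples for averaged projections, for the proximal point algorithm, and for a whole simplex of string-averaging operators. Recent counterexamples concern Cesàro means [6] and the Douglas–Rachford algorithm [9].

The methods in [5] fail together because they share an orbit. This leaves open whether different methods *must* succeed or fail together. For given sets, can norm convergence be lost by changing the weights in (2), or by projecting in the reverse order?

*Our aim is to describe every possible pattern of success and failure among the maps built from the projectors of (1) in $\ell_2$ by composing and averaging.* This class of maps is the one singled out in [5, Remark 8.2], and we allow the identity as a further building block. Theorem 6.3 shows that, among the methods using at least two sets, there are only two constraints. Methods whose fixed point equations reduce to the same finite system behave alike, and the norm convergent methods form an $F_{\sigma\delta}$ set. Every pattern that meets these constraints occurs. For instance, there are three pairwise disjoint bounded closed convex sets in $\ell_2$ with both of the following properties:

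- $P_3P_2P_1$ is norm convergent, but $P_1P_2P_3$ is not;
- for positive weights, $w_1P_1+w_2P_2+w_3P_3$ is norm convergent exactly when all three weights are rational.

Such examples require at least three sets and an empty intersection (Corollary 7.1 and Remark 7.6).

The closest earlier result known to us is due to Komisarski and Paszkiewicz [17]. They characterized the sets of relaxation parameters for which a product of relaxed projectors *has a fixed point*: these are the $F_\sigma$ sets containing $0$. That phenomenon needs unbounded sets, whereas here fixed points always exist. Another difference between two and three inconsistent sets was found by Baillon, Combettes, and Cominetti [3]. Finally, *nonperiodic* orders can destroy norm convergence even for three subspaces [19], although periodic orders cannot [14].

Section 2 provides a way of comparing two iterations. Section 3 introduces the equivalence of methods and proves that the two constraints are necessary. In Section 4, we construct compact sets which inequivalent methods touch at different points. In Section 5, a counterexample is attached to each point of a prescribed set. The classification follows in Section 6 and is applied to specific methods in Section 7. The Hilbert ball is the subject of Section 8.

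**Notation.** We write $d_C$ for the distance to $C$, $s_+=\max\{s,0\}$, and $\delta_v$ for the point mass at $v$. For nonnegative functions, $\varphi\asymp\psi$ means that each is at most a constant multiple of the other. A set is $G_{\delta\sigma}$ if it is a countable union of countable intersections of open sets, and $F_{\sigma\delta}$ if its complement is $G_{\delta\sigma}$. The unit vectors of $\ell_2$ are $\mathbf e_1,\mathbf e_2,\dots$. Averages always have strictly positive weights.

## 2 Projectors and a comparison principle

**Fact 2.1 (Browder–Göhde–Kirk)** *In a Hilbert space, every nonexpansive self-map of a nonempty bounded closed convex set has a fixed point.*

*Proof.* See [4, Theorem 4.29]. ■

**Definition 2.2 (type)** *Let $\varphi\colon X\to[0,+\infty[$ be continuous with $\varphi(0)=0$. A map $T\colon X\to X$ is* of type $\varphi$ *if there are $a,b>0$ such that*

$$(\forall x\in X)(\forall y\in X)\quad \|Tx-y\|^2\le\|x-y\|^2-a\varphi(x)+b\varphi(y). \tag{3}$$

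This property is unaffected if $\varphi$ is replaced by a continuous $\psi\asymp\varphi$. The next lemma is in the tradition of asymptotic equivalence of evolution systems; see [1] and [13].

**Lemma 2.3 (comparison)** *Let $T$ and $T'$ be of the same type $\varphi$.*

(i) *For every $x$, we have $\sum_n\varphi(T^nx)<+\infty$. If $(T^nx)$ has a norm cluster point, then it converges in norm.*

(ii) *$T$ is norm convergent if and only if $T'$ is.*

*Proof.* Set $x_n=T^nx$.

(i): Summing (3) with $y=0$ gives the first claim. A cluster point $y$ therefore satisfies $\varphi(y)=0$, and then $\|x_n-y\|$ decreases by (3).

(ii): We may use the same $a,b$ for both maps. Suppose that $T'$ is norm convergent. If $\varphi(x_n)=0$ for some $n$, then (3) with $x=y=x_n$ gives $Tx_n=x_n$. So assume that every $\varphi(x_n)$ is positive.

Fix $N$ and put $y_N=x_N$. Given $y_n$, let $y_{n+1}$ be the first term of $y_n,T'y_n,T'^2y_n,\dots$ at which $a\varphi\le b\varphi(x_n)$. It exists by (i). By (3), none of the steps leading from $y_n$ to $y_{n+1}$ increases the distance to $x_n$. Hence

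$$\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_{n+1}\|^2+b\varphi(y_{n+1})\le\|x_n-y_n\|^2+\frac{b^2}{a}\varphi(x_n).$$

Thus, for $n\ge N$, the squared distance from $x_n$ to the $T'$-orbit of $x_N$ is at most $(b^2/a)\sum_{k\ge N}\varphi(x_k)$. That orbit is relatively compact, and the bound tends to $0$ as $N\to\infty$. Therefore $(x_n)$ is totally bounded, and (i) applies. ■

Call $g\colon X\to[0,+\infty[$ *admissible* if it is convex and differentiable, $\nabla g$ is nonexpansive, and $g(0)=0$. By [4, Theorem 18.15], such a function satisfies

$$\tfrac12\|\nabla g(x)-\nabla g(y)\|^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\tfrac12\|x-y\|^2. \tag{4}$$

The right inequality, used first with $y=x-\nabla g(x)$ and then with arbitrary $y$, yields

$$\|\nabla g(x)\|^2\le2g(x)\qquad\text{and}\qquad g(y)\le2g(x)+\|x-y\|^2. \tag{5}$$

**Lemma 2.4** *Let $g_1,\dots,g_r$ be admissible. Suppose that $T$ is obtained by composing and averaging $I$ and the maps $I-\nabla g_j$, and that each of the latter is used. Then $T$ is of type $g_1+\dots+g_r$.*

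*Proof.* The identity is of type $0$. For admissible $g$, put $u=\nabla g(x)$ and $v=\nabla g(y)$. Since $\|u\|^2-\|u-v\|^2\le\frac12\|u\|^2+\|v\|^2$, we obtain from (4) and (5) that

$$\|x-u-y\|^2\le\|x-y\|^2+2g(y)-2g(x)+\|u\|^2-\|u-v\|^2\le\|x-y\|^2-g(x)+4g(y).$$

So $I-\nabla g$ is of type $g$.

Now let $T,T'$ be of types $\varphi,\varphi'$, both finite sums of admissible functions, with common constants $a,b$. By convexity of $\|\cdot\|^2$, their averages are of type $\varphi+\varphi'$. For the composition,

$$\|T'Tx-y\|^2\le\|x-y\|^2-a\big(\varphi(x)+\varphi'(Tx)\big)+b(\varphi+\varphi')(y).$$

Taking $y=x$ in (3) gives $\|Tx-x\|^2\le b\varphi(x)$. Hence (5) implies $\varphi'(x)\le2\varphi'(Tx)+c\varphi(x)$ for a constant $c$. Thus $T'T$ is also of type $\varphi+\varphi'$, and the lemma follows by induction. ■

Given a nonempty closed convex set $C$ and a point $y$, put $p=P_Cy$ and

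$$\begin{aligned}g_{C,y}(x)&=\tfrac12d_C^2(y+x)-\tfrac12d_C^2(y)-\langle y-p,x\rangle\\&=\min_{c\in C}\Big(\tfrac12\|p+x-c\|^2+\langle y-p,p-c\rangle\Big).\end{aligned} \tag{6}$$

The first expression shows that $g_{C,y}$ is admissible and that

$$P_C(y+x)-P_Cy=x-\nabla g_{C,y}(x). \tag{7}$$

Both summands in the second expression are nonnegative. Consequently,

$$g_{C,y}(x)\ge\tfrac12d_C^2(p+x),\qquad\text{and}\qquad g_{C,\,p+s(y-p)}\asymp g_{C,y}\quad\text{for every }s>0. \tag{8}$$

## 3 Schemes and diagrams

**Definition 3.1 (scheme)** *A* scheme *is a formal expression built from the symbols $I,P_1,\dots,P_m$ by finitely many compositions $S'S$ and averages $\lambda S+(1-\lambda)S'$, where $0<\lambda<1$. At least two different symbols $P_i$ must occur in it.*

The schemes of a fixed shape with $r$ averages are parametrized by $]0,1[^r$. We give the set $\mathcal S_m$ of all schemes the topology of the disjoint union of these countably many cubes. It is metrizable and $\sigma$-compact. Substituting $P_{C_i}$ for $P_i$ turns $S$ into a nonexpansive map $S_{\mathbf C}$. Our object of study is

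$$\mathcal N(\mathbf C)=\{S\in\mathcal S_m: S_{\mathbf C}\text{ is norm convergent}\}.$$

When $S_{\mathbf C}$ is evaluated at a point, each occurrence of a projector in $S$ receives an *input* and returns an *output*.

**Lemma 3.2** *Let $y$ be a fixed point of $S_{\mathbf C}$. For each occurrence $o$ of a projector in $S$, let $i(o)$ be its index and $y_o$ its input in the evaluation at $y$. Then $S_{\mathbf C}(y+\cdot)-y$ is of type $\sum_og_{C_{i(o)},y_o}$.*

*Proof.* By (7), this map is obtained from $S$ by substituting $I-\nabla g_{C_{i(o)},y_o}$ for each $o$. Apply Lemma 2.4. ■

**Definition 3.3 (diagram and equivalence)** *A* diagram *consists of a finite set $V$, labels $i(v)\in\{1,\dots,m\}$ for $v\in V$, and an irreducible stochastic matrix on $V$ with rows $\pi_v$ and zero diagonal. Consider the following rules for evaluating projectors formally at probability vectors on $V$:*

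(R1) *$P_i\big((1-s)\delta_v+s\pi_v\big)=\delta_v$, if $i(v)=i$ and $0<s\le1$.*

(R2) *$P_i\xi=\xi$, if $\xi$ is supported on vertices with label $i$.*

*A scheme $S$* runs on *the diagram if it can be evaluated by these rules at some probability vector $\mu$ so that the result is $\mu$ and* (R1) *is used for every $v\in V$. Here $I$, compositions, and averages have their usual meaning. We write $S\sim S'$ if $S$ and $S'$ run on a common diagram.*

The relation $\sim$ does not involve any convex sets. We shall see in Proposition 4.3 that it is an equivalence relation.

**Example 3.4** Let $V=\{1,2,3\}$, $i(v)=v$, $\pi_1=\delta_3$, $\pi_2=\lambda\delta_1+(1-\lambda)\delta_3$, and $\pi_3=\delta_2$. Evaluating at $\pi_2$ and at $\delta_2$, respectively, we find that

$$\lambda P_1+(1-\lambda)P_3P_2\ \sim\ P_2\big(\lambda P_1+(1-\lambda)I\big)P_3.$$

**Proposition 3.5** *For every diagram, the system*

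$$(\forall v\in V)\quad z_v=P_{C_{i(v)}}y_v,\qquad y_v=\sum_{u\in V}\pi_v(u)z_u \tag{9}$$

*has a solution. Fix any solution, and let $S$ run on the diagram with the vector $\mu$. Then $y=\sum_v\mu(v)z_v$ is a fixed point of $S_{\mathbf C}$, and $S_{\mathbf C}(y+\cdot)-y$ is of type $\varphi=\sum_vg_{C_{i(v)},y_v}$.*

*Proof.* Let $\sigma$ be the stationary distribution of the matrix; it is strictly positive. The system (9) is the fixed point equation of a self-map of $\prod_vC_{i(v)}$. By convexity, this map is nonexpansive for the Hilbert norm $(\sum_v\sigma(v)\|z_v\|^2)^{1/2}$. Fact 2.1 provides a solution.

The substitution $\xi\mapsto\sum_v\xi(v)z_v$ turns (R1) and (R2) into true identities. It therefore turns the formal evaluation at $\mu$ into the actual evaluation at $y$, and $S_{\mathbf C}y=y$.

We now apply Lemma 3.2. By (8), an occurrence evaluated by (R1) contributes a function comparable to $g_{C_{i(v)},y_v}$, and every $v$ arises in this way. An occurrence evaluated by (R2) contributes

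$$\tfrac12d_{C_i}^2\Big(\sum_v\xi(v)z_v+x\Big)\le\sum_v\xi(v)\tfrac12d_{C_i}^2(z_v+x)\le\varphi(x).$$

The sum of all contributions is thus comparable to $\varphi$. ■

**Corollary 3.6 (the two constraints)** *If $S\sim S'$ and $S\in\mathcal N(\mathbf C)$, then $S'\in\mathcal N(\mathbf C)$. If $X$ is separable, then $\mathcal N(\mathbf C)$ is an $F_{\sigma\delta}$ subset of $\mathcal S_m$.*

*Proof.* The first assertion follows from Proposition 3.5 and Lemma 2.3(ii). The points with convergent orbit under a nonexpansive map form a closed set. So, if $X_0$ is countable and dense in $X$, then

$$\mathcal N(\mathbf C)=\bigcap_{x\in X_0}\ \bigcap_{k\ge1}\ \bigcup_N\ \bigcap_{n,n'\ge N}\big\{S:\|S_{\mathbf C}^nx-S_{\mathbf C}^{n'}x\|\le1/k\big\},$$

and the innermost sets are closed. ■

## 4 Compact sets with independent contact points

We now construct sets that distinguish all inequivalent schemes. Let $Y=\ell_2$. Finite-dimensional subspaces are nowhere dense, so we can choose inductively a linearly independent family of vectors $c_i$ and $a_{i,n}$ ($1\le i\le m$, $n\ge1$) in the unit ball of $Y$ such that each sequence $(a_{i,n})_n$ is dense in that ball.

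The next step is a device of Erdős and Straus [11]. For each $N$, there is $\kappa_N>0$ such that every linear combination of the $c_i$ and the $a_{i,n}$ with $n\le N$ has norm at least $\kappa_N$ times the largest modulus of its coefficients. Choose $\varepsilon_n>0$ with $\sum_n\varepsilon_n\le1$ and $\sum_{n>N}\varepsilon_n\le\kappa_N/N$ for all $N$. Truncating at $N$ and letting $N\to\infty$, we see that for bounded coefficients

$$\sum_{i=1}^m\Big(\gamma_ic_i+\sum_n\varepsilon_n\beta_{i,n}a_{i,n}\Big)=0\quad\Longrightarrow\quad\text{all }\gamma_i\text{ and all }\beta_{i,n}\text{ vanish}. \tag{10}$$

Define $\mathbf D=(D_1,\dots,D_m)$ and $D$ by

$$D_i=\Big\{c_i+\sum_n\varepsilon_n\beta_na_{i,n}:\ \sum_n\beta_n^4\le1\Big\},\qquad D=\operatorname{conv}(D_1\cup\dots\cup D_m). \tag{11}$$

These sets are compact and convex. By (10), each $t\in D_i$ has unique coordinates $\beta_n(t)$. Moreover, the coefficient of $c_i$ is a well-defined linear functional $\gamma_i$ on the linear span of $D$. It equals $1$ on $D_i$ and $0$ on the other sets. This and (10) give two properties:

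(D1) An average of points of $D_1\cup\dots\cup D_m$ lies in $D_i$ only if all these points do.

(D2) If $i\ne j$, then $D_i\cap D_j=\varnothing$ and $(D_i-D_i)\cap(D_j-D_j)=\{0\}$.

Call $p$ a *contact point* if $p=P_{D_i}y$ for some $i$ and some $y\in D\setminus D_i$. Then $p$ maximizes $\langle y-p,\cdot\rangle$ over $D_i$, and this functional does not vanish on all the $a_{i,n}$. By the equality case of Hölder's inequality, $y-p$ has a positive multiple $\nu_p$ such that

$$\sum_n\beta_n(p)^4=1\qquad\text{and}\qquad(\forall n)\quad\varepsilon_n\langle\nu_p,a_{i,n}\rangle=4\beta_n(p)^3. \tag{12}$$

By density, $\nu_p$ depends only on $p$, and not on $y$.

**Lemma 4.1** *The set of all contact points is linearly independent.*

*Proof.* By (10), it suffices to consider a finite relation $\sum_p\alpha_pp=0$ among distinct contact points of a single $D_i$.

No two of the vectors $\nu_p$ are proportional. Indeed, $\gamma_i(y)<1$ for $y\in D\setminus D_i$, so $\gamma_i(\nu_p)<0$. A constant of proportionality would therefore be positive, and (12) would force the two points to coincide.

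By (10) and (12),

$$\sum_p\alpha_p\langle\nu_p,a\rangle^{1/3}=0$$

for every $a=a_{i,n}$, and hence for every $a\in Y$. Fix $p$, and choose $a$ orthogonal to $\nu_p$ but to none of the other $\nu_q$. Along the line $a+s\nu_p$, all terms with $q\ne p$ are differentiable at $s=0$. Since $s^{1/3}$ is not, $\alpha_p=0$. ■

**Lemma 4.2** *For every scheme $S$, the map $S_{\mathbf D}$ is norm convergent and has exactly one fixed point $y(S)$. This point belongs to $D$ and depends continuously on $S$.*

*Proof.* Since $S_{\mathbf D}(D)\subset D$, there is a fixed point $y\in D$. By Lemma 3.2, Lemma 2.3(i), and (8), the distance from $S_{\mathbf D}^nx-y$ to the compact set $D_i-D_i$ tends to $0$ whenever $P_i$ occurs in $S$. By (D2), $S_{\mathbf D}^nx\to y$ for every $x$. Finally, $S\mapsto y(S)$ has closed graph and takes values in a compact set, so it is continuous. ■

Call an occurrence of a projector in $S$ *active* if its output differs from its input when $S_{\mathbf D}$ is evaluated at $y(S)$. Let $\Theta(S)$ be the set of outputs of the active occurrences. This is a finite set of contact points. It is nonempty, since otherwise $y(S)$ would lie in two of the sets $D_i$. We label a point $p\in D_i$ by $i(p)=i$.

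**Proposition 4.3**

(i) *Every scheme $S$ runs on a diagram with vertex set $\Theta(S)$ and these labels. The row $\pi_p$, viewed as a measure on the contact points, depends only on $p$ and not on $S$. Moreover, $y_p=\sum_q\pi_p(q)q$ satisfies $P_{D_{i(p)}}y_p=p\ne y_p$.*

(ii) *For all schemes $S$ and $S'$,*

$$S\sim S'\iff\Theta(S)=\Theta(S')\iff\Theta(S)\cap\Theta(S')\ne\varnothing.$$

*Proof.* (i): Form the flow chart of $S$, whose nodes are the inputs and outputs of its subexpressions, and feed the output of $S$ back into its input. Walk backwards through this chart at random, choosing between the two branches of an average with probabilities equal to their weights. Every node lies on a path from the input of $S$ to its output, so this Markov chain is irreducible.

The evaluation at $y(S)$ assigns a value to each node. Except at the outputs of active occurrences, this value equals the expected value after one backward step. Stop the walk when it first reaches such an output, which happens almost surely. The value at any node is then the expected value at the stopping node. In particular, all values lie in $\operatorname{conv}\Theta(S)$. By Lemma 4.1, we may identify them with probability vectors on $\Theta(S)$.

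The input of an active occurrence with output $p$ differs from $p$. It can therefore be written as $(1-s)\delta_p+s\pi_p$, where $0<s\le1$ and $\pi_p$ is a probability vector with $\pi_p(p)=0$. The vector $y_p-p$ is a positive multiple of $\nu_p$, so $P_{D_{i(p)}}y_p=p\ne y_p$. In the expansion of $y_p-p$ in contact points, the coefficient of $p$ is $-1$. By Lemma 4.1, this determines the multiple, and hence $\pi_p$, in terms of $p$ alone.

We have $\pi_p(q)>0$ whenever the walk started at the input of this occurrence can stop at a node with value $q\ne p$. Irreducibility of the walk thus gives irreducibility of $\pi$ on $\Theta(S)$. The active occurrences obey (R1), and the others obey (R2) because of (D1). So $S$ runs on this diagram.

(ii): By (i), $\Theta(S)$ is the set of points that can be reached through $\pi$ from any one of its elements. Hence $\Theta(S)$ and $\Theta(S')$ are equal or disjoint. If they are equal, then $S$ and $S'$ run on the same diagram.

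Conversely, let $S$ and $S'$ run on some common diagram, and solve (9) for $\mathbf D$. By uniqueness of the fixed points, the proof of Proposition 3.5 describes the evaluations at $y(S)$ and $y(S')$. It shows that $\Theta(S)$ and $\Theta(S')$ both equal $\{z_v:z_v\ne y_v\}$. ■

## 5 Attaching counterexamples to contact points

We first need a counterexample that can be switched off. It combines the curve underlying Hundal's cone [15] with rapidly decreasing weights, as in Baillon's example [2]. Put

$$\mathbf u(j+s)=\cos(\pi s/2)\,\mathbf e_j+\sin(\pi s/2)\,\mathbf e_{j+1}\qquad(j=1,2,\dots;\ 0\le s\le1),$$

and $\mathbf u_k=\mathbf u(k^{1/3})$ for $k\ge1$. With $j=\lfloor k^{1/3}\rfloor$, both $\mathbf u_k$ and $\mathbf u_{k+1}$ lie on the quarter circle from $\mathbf e_j$ to $\mathbf e_{j+1}$. The angle between them is $\theta_k\le k^{-2/3}$.

Write $\mathbf u_{k+1}=\cos\alpha\,\mathbf e_j+\sin\alpha\,\mathbf e_{j+1}$, and let $\mathbf n_k=\sin\alpha\,\mathbf e_j-\cos\alpha\,\mathbf e_{j+1}$. Then $\mathbf n_k\perp\mathbf u_{k+1}$,

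$$\mathbf u_k=\cos\theta_k\,\mathbf u_{k+1}+\sin\theta_k\,\mathbf n_k,\qquad\text{and}\qquad(\forall l>k)\quad\langle\mathbf u_l,\mathbf n_k\rangle\le0. \tag{13}$$

For the inequality, note that $\mathbf u_l$ either lies further along the same quarter circle, or has $j$th coordinate zero and nonnegative entries.

**Lemma 5.1** *Suppose that $0\le\omega_1\le\frac12$ and $0\le\omega_{k+1}\le2^{-k}\omega_k$ for all $k$. Then $f(z)=\frac12\sum_k\omega_k\langle z,\mathbf n_k\rangle_+^2$ is admissible on $\ell_2$. The map $R=I-\nabla f$ is norm convergent if and only if some $\omega_k$ vanishes.*

*Proof.* Admissibility follows from $\sum_k\omega_k\le1$. If some $\omega_k$ vanishes, then so do all later ones. Each orbit is then a bounded sequence in a finite-dimensional affine subspace, and Lemma 2.3(i) applies.

Now let all $\omega_k$ be positive. Fix $k$ and set

$$z_n=\cos\theta_k\,\mathbf u_{k+1}+(1-\omega_k)^n\sin\theta_k\,\mathbf n_k.$$

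Then $z_0=\mathbf u_k$, $\|z_n\|\le1$, and $z_n$ is a nonnegative combination of $\mathbf u_k$ and $\mathbf u_{k+1}$. By (13), the terms of $\nabla f(z_n)$ with index below $k$ vanish. The $k$th term equals $z_n-z_{n+1}$. Thus $\|Rz_n-z_{n+1}\|\le\sum_{l>k}\omega_l\le2^{1-k}\omega_k$. Since $R$ is nonexpansive, the choice $N_k=\lceil k/\omega_k\rceil$ gives

$$\|R^{N_k}\mathbf u_k-\mathbf u_{k+1}\|\le4k2^{-k}+e^{-k}+\tfrac12\theta_k^2=:\eta_k,\qquad\text{where }\sum_k\eta_k<+\infty.$$

Consequently, all $\mathbf u_l$ with $l\ge k$ lie within $\sum_{l\ge k}\eta_l$ of the orbit of $\mathbf u_k$. If $R$ were norm convergent, then $\{\mathbf u_l:l\ge1\}$ would be totally bounded. But this set contains every $\mathbf e_j$. ■

For the rest of this section, fix a $G_{\delta\sigma}$ set $E\subset Y$. Write $E=\bigcup_l\bigcap_kU_{l,k}$, where the $U_{l,k}$ are open and decrease in $k$. Let $\chi_{l,k}=\min\{1,d_{Y\setminus U_{l,k}}\}$, with $d_\varnothing=+\infty$. Let $Z$ be the Hilbert direct sum of copies of $\ell_2$ indexed by $l$, and let $B$ be its closed unit ball. For $t\in Y$ and $z=(z_l)\in Z$, define

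$$h_t(z)=\tfrac12\sum_l\sum_{k\ge1}2^{-5k^2}\chi_{l,k}(t)^4\langle z_l,\mathbf n_k\rangle_+^2.$$

Each $h_t$ is admissible. Since the $\chi_{l,k}$ are nonexpansive and $(r+s)^4\le8r^4+8s^4$, we have

$$(\forall z\in B)\quad h_t(z)\le\tfrac1{32}\qquad\text{and}\qquad h_t(z)\le8h_{t'}(z)+\|t-t'\|^4. \tag{14}$$

Put $\Phi(t)=\sum_n\beta_n(t)^4$ for $t\in D_i$. Our sets in $X=Y\times Z$ are

$$C_i=\overline{\operatorname{conv}}\,\big\{(t,z)\in D_i\times B:\ \Phi(t)+h_t(z)\le1\big\}. \tag{15}$$

They satisfy $D_i\times\{0\}\subset C_i\subset D_i\times B$. Hence they are bounded and pairwise disjoint, and $P_{C_i}(y,0)=(P_{D_i}y,0)$.

**Lemma 5.2** *Let $y\in D\setminus D_i$ and $p=P_{D_i}y$. Then, as functions of $(\tau,z)\in Y\times Z$,*

$$g_{C_i,(y,0)}(\tau,z)\asymp g_{D_i,y}(\tau)+d_B^2(z)+h_p(z).$$

*Proof.* For $t\in D_i$, set $\Lambda(t)=\langle\nu_p,p-t\rangle\ge0$. By (6),

$$g_{D_i,y}(\tau)\asymp\min_{t\in D_i}\big(\|p+\tau-t\|^2+\Lambda(t)\big), \tag{16}$$

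$$g_{C_i,(y,0)}(\tau,z)\asymp\min_{(t,\zeta)\in C_i}\big(\|p+\tau-t\|^2+\Lambda(t)+\|z-\zeta\|^2\big). \tag{17}$$

Apply the elementary inequality $s^4\ge r^4+4r^3(s-r)+\frac13(s-r)^4$ with $r=\beta_n(p)$ and $s=\beta_n(t)$, and sum over $n$. Using (12) and $\|t-p\|\le\sup_n|\beta_n(t)-\beta_n(p)|$, we obtain

$$\Lambda(t)\ge1-\Phi(t)+\tfrac13\|t-p\|^4. \tag{18}$$

*Lower bound.* If $(t,\zeta)$ is one of the generating points in (15), then (14) and (18) give

$$h_p(\zeta)\le8\big(1-\Phi(t)\big)+\|t-p\|^4\le8\Lambda(t).$$

The inequality $h_p(\zeta)\le8\Lambda(t)$ describes a closed convex set, so it holds throughout $C_i$. By (5), every $(t,\zeta)\in C_i$ therefore satisfies $h_p(z)\le16\Lambda(t)+\|z-\zeta\|^2$. It also satisfies $t\in D_i$ and $d_B(z)\le\|z-\zeta\|$. Together with (16) and (17), this proves the lower bound.

*Upper bound.* Let $t$ attain the minimum in (16), and put

$$\zeta=P_Bz,\qquad\eta=16h_t(\zeta)\le\tfrac12,\qquad t'=(1-\eta)t+\eta c_i.$$

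Then $\|t'-t\|\le\eta$ and $\Phi(t')\le1-\eta$. By (14), $h_{t'}(\zeta)\le\eta/2+\eta^4\le\eta$. Hence $(t',\zeta)\in C_i$, and the minimum in (17) is at most

$$2\|p+\tau-t\|^2+\Lambda(t)+d_B^2(z)+(1+\|\nu_p\|)\eta.$$

Finally, $h_p(\zeta)\le h_p(z)$ by homogeneity, so (14) and (18) give $\eta\le128h_p(z)+48\Lambda(t)$. ■

**Theorem 5.3 (a criterion for norm convergence)** *For the sets (15) and every scheme $S$, the map $S_{\mathbf C}$ is norm convergent if and only if $\Theta(S)\cap E=\varnothing$.*

*Proof.* Let $f$ be the arithmetic mean of the functions $h_p$, $p\in\Theta(S)$. On the $l$th summand of $Z$, it is a function of the kind considered in Lemma 5.1. Since $\Theta(S)$ is finite, all its coefficients are positive exactly when $\Theta(S)$ meets $\bigcap_kU_{l,k}$. By dominated convergence, a direct sum of nonexpansive maps fixing $0$ is norm convergent exactly when every summand is. So $I-\nabla f$ is norm convergent if and only if $\Theta(S)\cap E=\varnothing$.

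The same criterion holds for $R=P_B(I-\nabla f)$. Indeed, $R$ maps into $B$, and on $B$ it agrees with the positively homogeneous map $I-\nabla f$. By Lemma 2.4, $R$ is of type $\frac12d_B^2+f$.

Now use the diagram of Proposition 4.3(i). The points $p$ solve (9) for $\mathbf D$, and the points $(p,0)$ solve it for $\mathbf C$. By Proposition 3.5, the map $T=S_{\mathbf D}(y(S)+\cdot)-y(S)$ is of type $\varphi=\sum_pg_{D_{i(p)},y_p}$. By the same proposition and Lemma 5.2, the map $S_{\mathbf C}$, recentred at $(y(S),0)$, is of type

$$(\tau,z)\mapsto\varphi(\tau)+\tfrac12d_B^2(z)+f(z).$$

The product map $(\tau,z)\mapsto(T\tau,Rz)$ is of this type as well. Since $T$ is norm convergent by Lemma 4.2, the result follows from Lemma 2.3(ii). ■

## 6 The classification

**Fact 6.1 (Saint Raymond)** *Let $\psi\colon Q\to Q'$ be a continuous surjection between compact metrizable spaces, and let $A\subset Q'$. If $\psi^{-1}(A)$ is $G_{\delta\sigma}$, then so is $A$.*

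*Proof.* See [22], and also [16, (24.20)]. ■

**Theorem 6.2 (prescribing the norm convergent schemes)** *Let $\mathcal T\subset\mathcal S_m$ be $\sigma$-compact, and let $G$ be an $F_{\sigma\delta}$ subset of $\mathcal T$. Suppose that no element of $G$ is equivalent to an element of $\mathcal T\setminus G$. Then there are pairwise disjoint nonempty bounded closed convex sets $C_1,\dots,C_m$ in $\ell_2$ such that $\mathcal N(\mathbf C)\cap\mathcal T=G$.*

*Proof.* By Lemma 4.2, the input and output of each occurrence at $y(S)$ depend continuously on the weights. An active occurrence thus remains active under small changes of the weights. Hence $\mathcal T$ is a countable union of compact sets $Q$, each consisting of schemes of one shape for which some fixed occurrence is active. Let $\psi_Q(S)\in\Theta(S)$ be the output of that occurrence, and set

$$E_Q=\psi_Q(Q\setminus G),\qquad E=\bigcup_QE_Q.$$

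By Proposition 4.3(ii), schemes with the same image under $\psi_Q$ are equivalent. Therefore $\psi_Q^{-1}(E_Q)=Q\setminus G$. By Fact 6.1, $E_Q$ is $G_{\delta\sigma}$ in the compact set $\psi_Q(Q)$, and hence in $Y$. So $E$ is $G_{\delta\sigma}$.

If $S\in\mathcal T\setminus G$, then $\Theta(S)$ meets $E$ by construction. Conversely, if $S\in\mathcal T$ and $\Theta(S)$ meets $E$, then $\Theta(S)$ meets $\Theta(S')$ for some $S'\in\mathcal T\setminus G$. Then $S\sim S'$, and so $S\notin G$. Apply Theorem 5.3, and identify $Y\times Z$ with $\ell_2$. ■

**Theorem 6.3 (all patterns of norm convergence)** *Let $m\ge2$ and $G\subset\mathcal S_m$. The following are equivalent:*

(i) *$G=\mathcal N(\mathbf C)$ for some nonempty bounded closed convex sets $C_1,\dots,C_m$ in $\ell_2$.*

(ii) *$G$ is an $F_{\sigma\delta}$ set and a union of equivalence classes of $\sim$.*

*Proof.* Use Corollary 3.6, and Theorem 6.2 with $\mathcal T=\mathcal S_m$. ■

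**Corollary 6.4 (when counterexamples transfer)** *The implication "$S_{\mathbf C}$ is norm convergent $\Rightarrow$ $S'_{\mathbf C}$ is norm convergent" holds for all families as in (1) if and only if $S\sim S'$.*

*Proof.* Use Corollary 3.6, and Theorem 6.2 with $\mathcal T=\{S,S'\}$ and $G=\{S\}$. ■

## 7 Periodic, averaged, and string-averaging projections

**Corollary 7.1 (two sets)** *If $m=2$, then all schemes are equivalent. Thus, for any two nonempty bounded closed convex sets, either every scheme is norm convergent or none is.*

*Proof.* Let $p\in D_1$ and $q\in D_2$ realize the distance between these sets. The two projectors send the segment $[p,q]$ to $p$ and to $q$, respectively. So $S_{\mathbf D}$ maps the segment into itself, and $y(S)\in[p,q]$. Hence $\Theta(S)\subset\{p,q\}=\Theta(P_2P_1)$, and Proposition 4.3(ii) applies. ■

From now on, let $m\ge3$. A *string* is a nonempty word $s=i_1\dots i_r$ in which adjacent letters differ, and we put $P_s=P_{i_r}\cdots P_{i_1}$. A *periodic order* is a string with $i_1\ne i_r$ that is not a power of a shorter word. Cyclic shifts are regarded as the same order; they clearly do not affect norm convergence.

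Call an average $\sum_sw_sP_s$ over finitely many distinct strings *branching* if the strings have at least two different first letters and at least three different last letters. Every average of three or more different projectors is branching. The set $\mathcal A$ of branching averages is a disjoint union of open simplices, one for each eligible set of strings. By fixing a bracketing of each sum, we regard $\mathcal A$ as a union of components of $\mathcal S_m$.

**Theorem 7.2 (orders and weights can be prescribed independently)** *Let $m\ge3$, let $W$ be any set of periodic orders, and let $G$ be any $F_{\sigma\delta}$ subset of $\mathcal A$. There are pairwise disjoint nonempty bounded closed convex sets $C_1,\dots,C_m$ in $\ell_2$ for which both of the following hold:*

(i) *For a periodic order $s$, the product $P_s$ is norm convergent if and only if $s\in W$.*

(ii) *A branching average is norm convergent if and only if it belongs to $G$.*

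*Proof.* Let $\mathcal T$ consist of $\mathcal A$ and one product for each periodic order. These countably many products are isolated points. By Theorem 6.2 and Proposition 4.3, it suffices to recover each $S\in\mathcal T$ from $\Theta(S)$ and the rows $\pi_p$.

Suppose that $S$ is a product. Every occurrence is active, because the $D_i$ are disjoint. Each $\pi_p$ is the point mass at the preceding output. Following $\pi$ and reading the labels yields the periodic order backwards.

Suppose that $S=\sum_sw_sP_s$ is branching. Put $y=y(S)$, and interpret the projectors in $\mathbf D$. By (D1), $y$ lies in none of the $D_i$, so again every occurrence is active. The barycentric coordinates of $y$ form the measure $\mu=\sum_sw_s\delta_{P_sy}$, whose support has at least three points.

If $i$ is the first letter of one of the strings and $p=P_iy$, then $\pi_p$ is $\mu$ conditioned on the complement of $\{p\}$. It is not a point mass. For the output of any later occurrence in a string, the row is the point mass at the preceding output. So $\Theta(S)$ distinguishes $S$ from the products, and it determines these initial points $P_iy$.

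Take two distinct initial points $p,p'$ and a point $q\notin\{p,p'\}$ with $\pi_p(q)>0$. The ratio $\mu(u)/\mu(q)$ can be read from $\pi_p$ if $u\ne p$, and from $\pi_{p'}$ if $u=p$. Thus $\mu$ is determined. Finally, following $\pi$ from a point $P_sy$ of its support until an initial point is reached yields $s$ backwards. Hence the strings are determined, the points $P_sy$ are distinct, and $w_s=\mu(P_sy)$. ■

The example in the introduction is obtained with $m=3$, $W=\{123\}$, and $G$ the countable set of averages of $P_1,P_2,P_3$ with rational weights. The next result is a norm convergence counterpart of the theorem in [17].

**Corollary 7.3 (relaxation parameters)** *Let $m\ge3$ and $G\subset\,]0,1[$. Then $G$ is $F_{\sigma\delta}$ if and only if there are nonempty bounded closed convex sets in $\ell_2$ for which*

$$\big((1-\alpha)I+\alpha P_m\big)\cdots\big((1-\alpha)I+\alpha P_1\big),\qquad0<\alpha<1,$$

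*is norm convergent exactly when $\alpha\in G$.*

*Proof.* Necessity follows from Corollary 3.6. For sufficiency, let $p_i$ be the output of $P_i$ at the fixed point for $\mathbf D$, with indices taken modulo $m$. The input of $P_i$ is the average of $p_{i-1},p_{i-2},\dots,p_{i-m}$ with weights proportional to $1,(1-\alpha),\dots,(1-\alpha)^{m-1}$. By (D1), every occurrence is active, and $\pi_{p_3}(p_1)/\pi_{p_3}(p_2)=1-\alpha$. Different parameters thus give inequivalent schemes, and Theorem 6.2 applies. ■

Given proper lower semicontinuous convex functions $f_0,f_1$ and $0<\lambda<1$, [5, Theorem 6.1] provides an explicit function $f_\lambda$ of the same kind with $\operatorname{Prox}(f_\lambda)=(1-\lambda)\operatorname{Prox}(f_0)+\lambda\operatorname{Prox}(f_1)$.

**Corollary 7.4 (proximal point algorithm)** *For every $F_{\sigma\delta}$ set $G\subset\,]0,1[$, there are $f_0,f_1$ on $\ell_2$ such that every $f_\lambda$ has a minimizer, and $\operatorname{Prox}(f_\lambda)$ is norm convergent exactly for those $\lambda\in\,]0,1[$ that belong to $G$.*

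*Proof.* Apply Theorem 7.2 to the averages $\frac{1-\lambda}2(P_1+P_2)+\lambda P_3$ with $\lambda\in G$. By the result just quoted, there is $f_0$ with $\operatorname{Prox}(f_0)=\frac12(P_1+P_2)$. Let $f_1$ be the indicator function of $C_3$. Minimizers exist by Fact 2.1. ■

**Remark 7.5 (nonseparable spaces)** In Section 5, the index $l$ may range over any set. Since singletons are $G_\delta$ sets, $E$ may then be arbitrary; in particular, we can take $E=\bigcup_{S\notin G}\Theta(S)$. So if all Hilbert spaces are allowed, the possible sets $\mathcal N(\mathbf C)$ are exactly the unions of equivalence classes.

**Remark 7.6 (the role of inconsistency)** If the sets have a common point, then Lemma 3.2, applied at that point, assigns the same type to all schemes that use the same projectors. Hence any example in which two such schemes behave differently must have empty intersection.

## 8 The Hilbert ball

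This section is independent of the preceding ones. Let $\mathbb B$ be the open unit ball of complex $\ell_2$, with the hyperbolic metric $\rho$ given by

$$\cosh\rho(x,y)=\frac{|1-\langle x,y\rangle|}{\sqrt{1-\|x\|^2}\,\sqrt{1-\|y\|^2}}. \tag{19}$$

This metric induces the norm topology, any two points are joined by a unique metric segment, and each nonempty $\rho$-closed $\rho$-convex set $A$ has a nearest point map $\widetilde P_A$; see [12]. The metric midpoint of $x$ and $y$ is denoted by $\frac12x\oplus\frac12y$.

Reich [21] asked whether alternating projections onto two intersecting sets of this kind converge strongly. His question and its analogue for averages are recorded as open in [5, Remarks 9.4 and 9.7]. Both have negative answers.

**Fact 8.1** *In real $\ell_2$, there are a closed hyperplane $H\ni0$, a closed convex cone $K$, and a point $z_0\in H$ with the following properties. Let $R_H=2P_H-I$ and $L=R_H(K)$. For every $z\in H$,*

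$$P_Lz=R_HP_Kz\qquad\text{and}\qquad P_HP_Kz=\tfrac12P_Kz+\tfrac12P_Lz.$$

*The sequence $\big((P_HP_K)^nz_0\big)_n$ converges weakly to $0$, but not in norm.*

*Proof.* See [15] and [5, Corollary 2.6 and Theorem 5.1]. ■

By homogeneity, we may assume that $\|z_0\|<1$. Let $H',K',L'$ be the intersections of $H,K,L$ with $\mathbb B$.

**Theorem 8.2** *The sets $H',K',L'$ are $\rho$-closed and $\rho$-convex, and they contain $0$. The orbit of $z_0$ fails to converge in norm under each of the maps*

$$\widetilde P_{H'}\widetilde P_{K'},\qquad\tfrac12\widetilde P_{K'}+\tfrac12\widetilde P_{L'},\qquad\tfrac12\widetilde P_{K'}\oplus\tfrac12\widetilde P_{L'}.$$

*Proof.* On the real points of $\mathbb B$, (19) is the metric of the Klein model, in which straight segments are metric segments. So $A\cap\mathbb B$ is $\rho$-closed and $\rho$-convex for every closed convex cone $A$ in real $\ell_2$.

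Let $x\in\mathbb B$ be real and put $p=P_Ax$. Then $\langle x,p\rangle=\|p\|^2$, and $\langle x,y\rangle\le\langle p,y\rangle$ for all $y\in A$. By (19),

$$(\forall y\in A\cap\mathbb B)\quad\cosh\rho(x,y)\ge\cosh\rho(x,p)\cosh\rho(p,y).$$

Thus $\widetilde P_{A\cap\mathbb B}\,x=P_Ax$.

For $z\in H'$, the points $P_Kz$ and $P_Lz$ have equal norms. By (19), their linear midpoint is $\rho$-equidistant from them, so it is also their metric midpoint. All three maps therefore agree with $P_HP_K$ on the invariant set $H'$, and Fact 8.1 completes the proof. ■

## References

[1] F. Alvarez and J. Peypouquet, Asymptotic almost-equivalence of abstract evolution systems, arXiv:0904.2157, 2009.

[2] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *Journal of Functional Analysis*, vol. 28, pp. 369–376, 1978.

[3] J.-B. Baillon, P. L. Combettes, and R. Cominetti, There is no variational characterization of the cycles in the method of periodic projections, *Journal of Functional Analysis*, vol. 262, pp. 400–408, 2012.

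[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition, Springer, 2017.

[5] H. H. Bauschke, E. Matoušková, and S. Reich, Projection and proximal point methods: convergence results and counterexamples, *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

[6] H. H. Bauschke and T. T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829, 2026.

[7] L. M. Bregman, The method of successive projection for finding a common point of convex sets, *Soviet Mathematics Doklady*, vol. 6, pp. 688–692, 1965.

[8] R. E. Bruck and S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, *Houston Journal of Mathematics*, vol. 3, pp. 459–470, 1977.

[9] M. N. Bùi, H. Luo, and X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147, 2026.

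[10] Y. Censor, T. Elfving, and G. T. Herman, Averaging strings of sequential iterations for convex feasibility problems, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, pp. 101–114, 2001.

[11] P. Erdős and E. G. Straus, On linear independence of sequences in a Banach space, *Pacific Journal of Mathematics*, vol. 3, pp. 689–694, 1953.

[12] K. Goebel and S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, 1984.

[13] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[14] I. Halperin, The product of projection operators, *Acta Scientiarum Mathematicarum (Szeged)*, vol. 23, pp. 96–99, 1962.

[15] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

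[16] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[17] A. Komisarski and A. Paszkiewicz, On the stability of the existence of fixed points for the projection-iterative methods with relaxation, arXiv:1405.5183, 2014.

[18] E. Kopecká, Spokes, mirrors and alternating projections, *Nonlinear Analysis*, vol. 68, pp. 1759–1764, 2008.

[19] E. Kopecká and V. Müller, A product of three projections, *Studia Mathematica*, vol. 223, pp. 175–186, 2014.

[20] E. Matoušková and S. Reich, The Hundal example revisited, *Journal of Nonlinear and Convex Analysis*, vol. 4, pp. 411–427, 2003.

[21] S. Reich, The alternating algorithm of von Neumann in the Hilbert ball, *Dynamic Systems and Applications*, vol. 2, pp. 21–25, 1993.

[22] J. Saint Raymond, Fonctions boréliennes sur un quotient, *Bulletin des Sciences Mathématiques*, vol. 100, pp. 141–147, 1976.
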